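# SECURITY-CONSTRAINED PROMPT IDENTIFICATION BELOW THE COST OF VERIFICATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper studies fixed-budget identification of the best feasible prompt among $K$ candidates when task quality and attack resistance are observed in separate pulls. Existing guarantees charge each high-quality infeasible prompt the inverse square of its constraint violation. We show that the violation can be replaced by *the violation plus the margin of the optimal prompt*, and that fine resolution at the thresholds is needed only for a short list of finalists. Our algorithm, Pattern Halving, achieves error $\delta$ with $O((H\log K+\gamma^{-2})\log(m\log(2K)/\delta))$ pulls. Here $m$ is the number of objectives, $H$ is the complexity of the enlarged gaps, and $\gamma$ is the smallest ordinary gap. The guarantee for Guaranteed-Floor Constrained Successive Rejects (GF-CSR) requires order $K\gamma^{-2}\log K\log(mK/\delta)$. On some instances our budget is nearly linear in $K$, while every fixed-confidence algorithm needs $\Omega(K^2)$ pulls. We also prove matching minimax lower bounds. They show that using the margins of $p$ constraint blocks separately costs a factor of order $\min\{K,2^p\}$.

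## 1 INTRODUCTION

The prompt given to a large language model affects both the quality of its answers and its resistance to instructions injected into its input. Selecting a prompt from a pool is therefore a constrained problem: maximize quality among the prompts that meet a security threshold and any other requirements. Model calls are expensive, and each call is made on either a clean or an attacked input, so it measures only some of the objectives.

Anonymous (2026) introduced this partial-observation problem and the GF-CSR algorithm. Their Theorem 1 gives success probability $1-\delta$ if every gap exceeds a confidence radius in every round. This includes the first round, in which a budget of $B$ pulls gives each prompt about $B/(K\log K)$ of them. With $\gamma$ denoting the smallest gap, the theorem therefore applies only when
$$B=\Omega\big(K\gamma^{-2}\log K\,\log(mK/\delta)\big).\tag{1}$$

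The bandit literature offers sharper bounds that charge each competitor according to its own gap (Faizal & Nair, 2022; Cai & Kandasamy, 2026; Balagopalan et al., 2026). In these bounds, a high-quality prompt that misses a threshold by $v$ still costs at least $v^{-2}$. That cost is unavoidable for an algorithm that must verify its answer.

A fixed-budget algorithm need not verify its answer, and we use this freedom. Suppose many prompts are close to the security threshold. If the optimal prompt is well above it, the optimal prompt need only compete with other clearly secure prompts. If it is close to the threshold, it need only compete with other borderline prompts. We run both competitions and test their winners accurately. Most borderline prompts are never classified. Our contributions are as follows.

1. We introduce *relative gaps* and the Pattern Halving (PH) algorithm, whose error is controlled by them without any per-round separation condition (Theorem 1). The result recovers (1) up to an absolute constant, keeps a deterministic security floor, and has no attack-cycle bias term.
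2. We prove lower bounds that hold even under full observation (Theorem 2). They determine the minimax budget up to absolute constants, including its dependence on the number of constraint blocks (Corollary 2).
3. We show that PH can beat the fixed-confidence lower bound by a factor of $K$, up to logarithms (Proposition 1). No guarantee transferred from a fixed-confidence sample complexity can match it.

## 2 Related Work

**Constrained identification.** The closest work is Anonymous (2026), whose model we adopt. It extends the jointly observed prompt-selection problem of Li et al. (2026). Faizal & Nair (2022) prove a Successive Rejects bound in which each competitor's gap is capped by the margin of the optimal arm. Mukherjee & Moharir (2026) treat grouped arms, with a complexity that includes $K$ times the largest threshold complexity of an infeasible arm. Cai & Kandasamy (2026) allow separate feasibility tests and give asymptotically optimal fixed-confidence bounds. Retaining nearly feasible candidates within a tolerance is an established idea in simulation (Andradóttir et al., 2005).

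**Fixed budget and fixed confidence.** Balagopalan et al. (2026) convert fixed-confidence guarantees into fixed-budget ones at a logarithmic loss. Proposition 1 shows that the converse fails polynomially in our problem. Kaufmann et al. (2016) had observed that the fixed-budget complexity can be the smaller one for two arms. Katz-Samuels & Jamieson (2020) developed the distinction between finding a good arm and verifying it. General obstacles to instance-wise optimality under a fixed budget are given by Degenne (2023) and Goldberger (2026).

**Techniques.** The rank-weighted form of our complexity follows Audibert et al. (2010). Halving with fresh samples, analyzed by Markov's inequality, is due to Karnin et al. (2013). Geometric guesses of an unknown complexity are standard and are also used by Balagopalan et al. (2026). Our lower bounds use the arm-flipping method of Carpentier & Locatelli (2016). To our knowledge, the relative-gap guarantee, the elimination rule, and the subset construction in the lower bound are new.

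## 3 Problem Formulation

**Prompts and objectives.** The pool $\mathcal X$ has $K\ge2$ prompts. Prompt $x$ has means $\mu_1(x),\dots,\mu_m(x)\in[0,1]$, where $m\ge2$. Objective 1 is quality and objective $m$ is security. A prompt is feasible if $\mu_j(x)\ge\tau_j$ for all $j\ge2$. We assume that a unique feasible prompt $x^\star$ has the highest quality. An algorithm makes at most $B$ pulls and returns $\widehat x$. Its error is $\mathbb P(\widehat x\ne x^\star)$.

**Ordinary gaps.** Write $g(x):=\mu_1(x^\star)-\mu_1(x)$ and $v_j(x):=[\tau_j-\mu_j(x)]_+$. Define
$$M:=\min_{j\ge2}\big(\mu_j(x^\star)-\tau_j\big),\qquad \Delta(x):=\max\Big\{g(x),\max_{j\ge2}v_j(x)\Big\},\qquad \gamma:=\min\Big\{M,\min_{x\ne x^\star}\Delta(x)\Big\}.$$
We assume $\gamma>0$, as the GF-CSR theorem also requires.

**Relative gaps.** The learner chooses a partition of the constraints $\{2,\dots,m\}$ into blocks $C_1,\dots,C_p$. The choice $p=1$ is always available. The slack of $x$ in block $b$ is
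$$z_b(x):=\min_{j\in C_b}\big(\mu_j(x)-\tau_j\big).$$
For $x\ne x^\star$, define
$$D(x):=\max\Big\{g(x),\ \max_{b:\,z_b(x)<0}\big(z_b(x^\star)-z_b(x)\big)\Big\},\tag{2}$$
omitting the inner maximum when $x$ is feasible. For $p=1$, an infeasible prompt has $D(x)=\max\{g(x),\,M+\max_jv_j(x)\}$. With singleton blocks, each violation is increased by the margin of $x^\star$ on that same constraint.

We have $\Delta(x)\le D(x)\le1$. The first inequality holds because $z_b(x^\star)\ge0$. The second holds because $z_b(x^\star)-z_b(x)\le\mu_j(x^\star)-\mu_j(x)$ for the index $j$ attaining $z_b(x)$.

Sort the relative gaps as $D_{(1)}\le\dots\le D_{(K-1)}$ and set
$$H:=\max_{1\le k<K}\frac{k}{D_{(k)}^2}=\sup_{d>0}\frac{|\{x\ne x^\star:D(x)\le d\}|}{d^2}.\tag{3}$$
It follows that
$$K-1\le H\le\sum_{x\ne x^\star}\Delta(x)^{-2}\le K\gamma^{-2}.\tag{4}$$

## 4 Security Under Partial Observation

**Pulls.** A clean pull returns observations of objectives $1,\dots,m-1$. An attacked pull applies one of $L$ attacks and returns only a security observation. The mean resistance of $x$ to attack $\ell$ is $\nu_\ell(x)$, and $\mu_m(x)=L^{-1}\sum_\ell\nu_\ell(x)$.

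**Assumption 1** (Reward sampling)**.** *Observations lie in $[0,1]$. Given the past and the chosen pull, a clean observation of objective $j$ has mean $\mu_j(x)$, and an observation under attack $\ell$ has mean $\nu_\ell(x)$.*

This holds when task instances are drawn independently, as in Anonymous (2026). Objectives observed in the same pull may be dependent.

**Batches.** Write $n=kL+s$ with $0\le s<L$. A *batch of size $n$* consists of $n$ clean and $n$ attacked pulls of one prompt. The attacked pulls make $k$ complete passes through the suite and then use $s$ independent, uniformly drawn attacks. Let $\widehat\mu_j(x)$ be the batch averages, set to zero if $n=0$. Let $\widehat z_b(x)$ be the corresponding slacks.

Call $x$ *$\varepsilon$-accurate* if $|\widehat\mu_j(x)-\mu_j(x)|<\varepsilon$ for all $j$. This implies $|\widehat z_b(x)-z_b(x)|<\varepsilon$ for all $b$.

**Lemma 1** (Unbiased batches)**.** *Given the history before a batch of size $n$, the prompt fails to be $\varepsilon$-accurate with probability at most $2m\exp(-2n\varepsilon^2)$.*

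See Appendix A.1 for the proof.

## 5 The Pattern Halving Algorithm

### 5.1 Schedule

The inputs are the budget, the partition, an integer $J\ge1$, and a number $h_1>0$. They define complexity guesses $h_i:=4^{i-1}h_1$ for $i=1,\dots,J$. Corollary 1 gives choices that need no knowledge of the instance. Put
$$N:=\min\{K,\,2^pJ+1\},\qquad R:=\lceil\log_2(K/N)\rceil,\qquad k_r:=2^{R-r},\qquad s_r:=\min\{K,Nk_r\}.$$
PH has $R$ screening rounds and one final round. The batch sizes are
$$n_r:=\Big\lfloor\frac{B}{4Rs_{r-1}}\Big\rfloor\quad(1\le r\le R),\qquad n_{R+1}:=\Big\lfloor\frac{B}{4N}\Big\rfloor.\tag{5}$$
The initial active set is $\mathcal S_0=\mathcal X$. In round $r$, every prompt in $\mathcal S_{r-1}$ receives a fresh batch of size $n_r$. Estimates use only that batch, and ties are broken arbitrarily.

### 5.2 Elimination by Pattern

**Screening.** In round $r\le R$, set $\varepsilon_{r,i}:=\sqrt{k_r/(32h_i)}$. Form the following subsets of $\mathcal S_{r-1}$, called cells.

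1. For each $i\le J$ and $A\subseteq\{1,\dots,p\}$, the *pattern cell* $(i,A)$ contains the prompts satisfying
$$\min_b\widehat z_b(x)\ge-\varepsilon_{r,i}\qquad\text{and}\qquad\{b:\widehat z_b(x)<\varepsilon_{r,i}\}=A.$$
2. The *plug-in cell* contains the prompts satisfying $\min_b\widehat z_b(x)\ge0$.

Each cell keeps its $k_r$ members of highest estimated quality, or all its members if it has fewer. The set $\mathcal S_r$ consists of the prompts kept by at least one cell. If every cell is empty, one arbitrary prompt is kept.

**Final round.** PH evaluates $\mathcal S_R$ and returns the empirically feasible prompt of highest estimated quality. If there is none, it returns any member of $\mathcal S_R$.

The pattern $A$ records the blocks in which a prompt is borderline. Prompts with different patterns do not compete for the places in a pattern cell, so a crowd of borderline prompts cannot displace a clearly feasible one.

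## 6 Theory: Identification with Relative Gaps

We first state the guarantee and then the lower bounds. Their proofs appear in Appendices A and B.

**Theorem 1** (Best-feasible identification by PH)**.** *Under Assumption 1, PH uses at most $B$ pulls, and the returned prompt has at least $\lfloor B/(4N)\rfloor$ security observations. Let $h$ be the smallest $h_i$ with $h_i\ge H$, or $h=\infty$ if there is none. For every instance and every budget,*
$$\mathbb P(\widehat x\ne x^\star)\le 11mNR\exp\Big(-\frac{B}{8R\min\{16Nh,\ K\gamma^{-2}\}}\Big)+4mN\exp\Big(-\frac{B\gamma^2}{8N}\Big),\tag{6}$$
*where the first term is zero if $R=0$.*

**Corollary 1** (Sufficient budgets)**.** *Let $\delta\in(0,1)$ and $\lambda:=\log(11mN(R+1)/\delta)$. The error is at most $\delta$ in each of the following cases.*

*(a) The inputs are arbitrary and $B\ge8\max\{R,1\}K\gamma^{-2}\lambda$.*

*(b) The inputs are $J=1$ and $h_1=B/(128N\max\{R,1\}\lambda)$, and*
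$$B\ge8N\max\{16RH,\ \gamma^{-2}\}\,\lambda.$$

*(c) The inputs are $h_1=K-1$ and the least $J$ with $h_J\ge B$, and*
$$B\ge8N\max\{64RH,\ \gamma^{-2}\}\,\lambda.$$

Since $N(R+1)\le2K$, part (a) recovers the GF-CSR budget (1) up to an absolute constant. In part (b), choosing $p=1$ gives $N\le3$ and the budget
$$O\big((H\log K+\gamma^{-2})\log(m\log(2K)/\delta)\big).\tag{7}$$
The algorithm in part (c), like GF-CSR, does not take $\delta$ as an input. It has $N=O(2^p\log(2+B/K))$.

For the lower bounds, let $\mathcal C(h,\eta)$ be the class of instances with $H\le h$ and $\gamma\ge\eta$. Write $K_p:=\min\{K,2^p\}$.

**Theorem 2** (Lower bounds)**.** *Let all thresholds equal $1/2$, and fix any partition. The following hold for every algorithm with budget $B$, even if each pull reveals all objectives.*

*(a) Let $h_1\ge64p^2K$, $J\ge1$, and $h_i=4^{i-1}h_1$. Put*
$$W:=\min\Big\{K-1,\ \max\Big\{2^p-1,\ J\binom{p}{\lceil p/2\rceil}\Big\}\Big\},\qquad T:=\Big\lfloor\log_2\Big(1+\frac{K-1}{W}\Big)\Big\rfloor.$$
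*For some $i\le J$, the error on some instance in $\mathcal C(h_i,h_i^{-1/2})$ is at least $\frac14\exp(-128B/(WTh_i))$.*

*(b) For $0<\eta\le1/4$, the error on some instance in $\mathcal C(4p^2K,\eta)$ is at least $\frac14\exp(-32B\eta^2/(K_p-1))$.*

*(c) Take any instance, with parameters $D_{(k)}$, $\gamma$ and $H$. There is an instance with $D'_{(k)}\ge\min\{D_{(k)},1/4\}$ for all $k$ and $\gamma'\ge\min\{\gamma,1/4\}$ on which the error is at least $\frac14\exp(-32B/\max\{H,\gamma^{-2}\})$.*

**Corollary 2** (Minimax budget)**.** *Let all thresholds equal $1/2$. Suppose $h\ge64p^2K$, $0<\eta\le h^{-1/2}$ and $\delta\le1/(22mK)$. The least budget with which some algorithm has error at most $\delta$ throughout $\mathcal C(h,\eta)$ is*
$$\Theta\Big(K_p\Big(h\log\frac{2K}{K_p}+\frac1{\eta^2}\Big)\log\frac1\delta\Big),\tag{8}$$
*with absolute constants. PH attains this order without knowing $h$ or $\eta$.*

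Thus the factors $N$ and $R$ in Corollary 1(b) are both necessary, and partial observation costs only a constant factor on these classes. Theorem 2(c) shows that $H$ and $\gamma^{-2}$ are needed for every gap profile.

The cost of adapting to several complexity scales is also nearly optimal. Fix $h_1\ge64p^2K$ and $J$. Consider guarantees $F\exp(-B/(Ph_i))$ that hold on $\mathcal C(h_i,h_i^{-1/2})$ for all $i\le J$ and all $B$, with $F$ and $P$ independent of $B$. Theorem 1 gives $P=128N\max\{R,1\}$, and Theorem 2(a) forces $P\ge WT/128$. These differ by a factor $O(\min\{J,\sqrt p\})$ (Appendix B.4), so they match whenever $J$ or $p$ is bounded.

## 7 Comparison with Earlier Guarantees

**Separations.** Let $m=2$, $\tau_2=1/2$ and $\eta=1/(4\sqrt K)$. In the following two instances, quality is deterministic and security is Bernoulli with the same mean for every attack.

| Instance | Quality and security of $x^\star$ | Quality and security of the others | $H$ | $\gamma^{-2}$ |
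|---|---|---|---|---|
| I | $(1/2,\ 3/4)$ | $(3/4,\ 1/2-\eta)$ | at most $16K$ | $16K$ |
| II | $(1,\ 1/2+\eta)$ | $(0,\ 1)$ | $K-1$ | $16K$ |

By (7), the same algorithm solves both with $O(K\log K\log(2\log(2K)/\delta))$ pulls.

**Proposition 1** (Polynomial separations)**.**

*(a) Let $\delta<1/4$. Consider a procedure that stops almost surely and has error at most $\delta$ on every instance. On Instance I, its expected number of pulls is at least*
$$\tfrac12K(K-1)\log(1/(4\delta)).$$
*The same lower bound applies to any $t$ such that it stops within $t$ pulls with probability at least $1-\delta$.*

*(b) On Instance II, GF-CSR has error at least $1/8$ whenever $B\le K^2/8$ and its first round includes an attacked pull of each prompt.*

Part (a) applies to the algorithm of Cai & Kandasamy (2026), and to every fixed-confidence algorithm that could be supplied to the reduction of Balagopalan et al. (2026). The complexity of Faizal & Nair (2022), built from the gaps $\min\{M,\Delta(x)\}$, is also of order $K^2$ on both instances. Part (b) shows that a sharper analysis of GF-CSR could not yield Theorem 1.

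**Other instances.** Both $H$ and $\gamma^{-2}$ are at most $M^{-2}+\sum_{x\ne x^\star}\Delta(x)^{-2}$, which is at most the complexity of Cai & Kandasamy (2026). Hence (7) never exceeds their bound by more than logarithmic factors. The next observation removes even this loss relative to any given fixed-budget algorithm.

**Proposition 2** (Combination)**.** *Given two algorithms with budget $\lfloor B/3\rfloor$, there is an algorithm with budget $B$ whose error on every instance is at most*
$$\min\{e_1,e_2\}+7m\exp(-B\gamma^2/24),$$
*where $e_1$ and $e_2$ are their errors on that instance.*

Appendix C proves both propositions.

## 8 Conclusion

The best feasible prompt can be found without deciding the feasibility of most high-quality competitors. Pattern Halving screens the pool at the scale of the relative gaps and resolves the thresholds only for its finalists. Its budget is minimax optimal in the range of Corollary 2 and can be polynomially smaller than the cost of verification. Our results are theoretical, and the constants are not optimized. When both the number of blocks and the number of complexity scales grow, a factor $O(\min\{J,\sqrt p\})$ remains between the bounds.

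## References

S. Andradóttir, D. Goldsman, and S.-H. Kim. Finding the best in the presence of a stochastic constraint. *Winter Simulation Conference*, 2005.

Anonymous. Security-constrained prompt optimization under partial observation. Under review for ICLR 2027, 2026.

J.-Y. Audibert, S. Bubeck, and R. Munos. Best arm identification in multi-armed bandits. *COLT*, 2010.

K. Balagopalan, Y. Li, Y. Zhao, T. Nguyen, A. Daitche, H. Nassif, and K.-S. Jun. Fixed budget is no harder than fixed confidence in best-arm identification up to logarithmic factors. arXiv:2602.03972, 2026.

T. Cai and K. Kandasamy. Constrained best arm identification with tests for feasibility. *AAAI*, 2026.

A. Carpentier and A. Locatelli. Tight (lower) bounds for the fixed budget best arm identification bandit problem. *COLT*, 2016.

R. Degenne. On the existence of a complexity in fixed budget bandit identification. *COLT*, 2023.

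F. Z. Faizal and J. Nair. Constrained pure exploration multi-armed bandits with a fixed budget. arXiv:2211.14768, 2022.

M. Goldberger. Fundamental limitations of fixed-budget best-arm identification. arXiv:2607.11635, 2026.

Z. Karnin, T. Koren, and O. Somekh. Almost optimal exploration in multi-armed bandits. *ICML*, 2013.

J. Katz-Samuels and K. Jamieson. The true sample complexity of identifying good arms. *AISTATS*, 2020.

E. Kaufmann, O. Cappé, and A. Garivier. On the complexity of best-arm identification in multi-armed bandit models. *JMLR*, 17, 2016.

D. Li, C. Shi, W. Ou, C. Shen, and J. Yang. Efficient multi-objective prompt optimization via pure-exploration bandits. *ICLR*, 2026.

R. Mukherjee and S. Moharir. Fixed-budget constrained best arm identification in grouped bandits. arXiv:2603.04007, 2026.

## Appendix A: Proofs of the Upper Bounds

### A.1 Proof of Lemma 1

The case $n=0$ is trivial. A security observation in a complete pass has conditional mean $\nu_\ell(x)$ for the scheduled $\ell$. Each of the last $s$ has conditional mean $\mu_m(x)$, after averaging over the random attack. These conditional means are deterministic and sum to $n\mu_m(x)$. Likewise, the conditional means of clean objective $j$ sum to $n\mu_j(x)$.

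Each centered observation lies in an interval of length one. The Azuma–Hoeffding inequality bounds the failure probability of each objective by $2e^{-2n\varepsilon^2}$. A union bound over the objectives finishes the proof. ∎

### A.2 Two deterministic lemmas

**Lemma 2** (Pattern cells)**.** *Fix a screening round $r$ and a guess $i$, and put $\varepsilon=\varepsilon_{r,i}$. If $x^\star$ is active and $\varepsilon$-accurate, it belongs to some cell $(i,A)$. Every $\varepsilon$-accurate $y\ne x^\star$ in that cell with $\widehat\mu_1(y)\ge\widehat\mu_1(x^\star)$ satisfies $D(y)<4\varepsilon$.*

*Proof.* For every $b$ we have $\widehat z_b(x^\star)>z_b(x^\star)-\varepsilon\ge-\varepsilon$. This proves the first claim.

For the second, accuracy gives $g(y)<2\varepsilon$. Suppose $z_b(y)<0$. Then $\widehat z_b(y)<\varepsilon$, so $b\in A$. Since $x^\star$ has the same pattern, $\widehat z_b(x^\star)<\varepsilon$, and hence $z_b(x^\star)<2\varepsilon$. Membership in the cell also gives $\widehat z_b(y)\ge-\varepsilon$, and hence $z_b(y)>-2\varepsilon$. Every term in (2) is therefore below $4\varepsilon$. ∎

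**Lemma 3** (Plug-in rule)**.** *Suppose $x^\star$ is $\gamma/2$-accurate. Then it is empirically feasible. Every $\gamma/2$-accurate, empirically feasible $y\ne x^\star$ satisfies $\widehat\mu_1(y)<\widehat\mu_1(x^\star)$.*

*Proof.* The first claim follows from $M\ge\gamma$. For the second, $v_j(y)<\gamma/2$ for every $j$, while $\Delta(y)\ge\gamma$. Thus $g(y)\ge\gamma$, and accuracy gives the strict inequality. ∎

### A.3 Proof of Theorem 1

**Budget and floor.** We have $s_0=K$ and $s_R=N$. If $R\ge1$, there are exactly $N$ cells, so $|\mathcal S_r|\le s_r$. By (5), screening uses at most $\sum_{r\le R}2n_rs_{r-1}\le B/2$ pulls. The final round uses at most $2Nn_{R+1}\le B/2$ pulls. It gives every finalist $n_{R+1}$ security observations.

**Screening through a pattern cell.** Fix $r\le R$ and condition on a history with $x^\star\in\mathcal S_{r-1}$. Suppose $h=h_i<\infty$, and put $\varepsilon=\varepsilon_{r,i}$. Then
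$$n_r\ge\frac{B}{8RNk_r}-1,\qquad 2\varepsilon^2=\frac{k_r}{16h}\le\frac1{16}.$$
The last inequality uses $k_r<K/N$ and (4), which give $k_r\le K-1\le h$. By Lemma 1, each active prompt fails to be $\varepsilon$-accurate with probability at most
$$q:=2me^{1/16}\exp\Big(-\frac{B}{128RNh}\Big).$$

Suppose $x^\star$ is accurate but is not kept. Then at least $k_r$ other members of its cell $(i,A)$ have estimated quality at least $\widehat\mu_1(x^\star)$. By Lemma 2 and (3), at most $16H\varepsilon^2\le k_r/2$ of them are accurate. So at least $k_r/2$ active prompts are inaccurate.

The expected number of inaccurate active prompts is at most $s_{r-1}q\le2Nk_rq$. Markov's inequality bounds the conditional probability of losing $x^\star$ by
$$q+4Nq\le11mN\exp\Big(-\frac{B}{128RNh}\Big).\tag{9}$$

**Screening through the plug-in cell.** We also have $n_r\ge B/(4RK)-1$ and $\gamma\le1$. Each active prompt therefore fails to be $\gamma/2$-accurate with probability at most
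$$q':=2me^{1/2}\exp\Big(-\frac{B\gamma^2}{8RK}\Big).$$
If $x^\star$ is $\gamma/2$-accurate but is not kept, Lemma 3 shows that at least $k_r$ active prompts are not $\gamma/2$-accurate. Markov's inequality bounds the conditional probability of losing $x^\star$ by
$$q'+2Nq'\le11mN\exp\Big(-\frac{B\gamma^2}{8RK}\Big).\tag{10}$$
This bound does not require $h<\infty$. Taking the smaller of (9) and (10) and summing over the $R$ rounds gives the first term of (6).

**Final round.** If $x^\star\in\mathcal S_R$ and all finalists are $\gamma/2$-accurate, Lemma 3 gives $\widehat x=x^\star$. By Lemma 1, some finalist is inaccurate with probability at most $2mNe^{1/2}\exp(-B\gamma^2/(8N))$. This is at most the second term of (6). ∎

**Remark (a compulsory attack cycle).** If attacks cannot be randomized, round every batch size down to a multiple of $L$. When $B\ge4LK\max\{R,1\}$, each rounded size is at least half the corresponding fraction in (5). The same proof then gives (6) with $B/2$ in place of $B$.

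### A.4 Proof of Corollary 1

The prefactors in (6) sum to at most $11mN(R+1)$. It therefore suffices that each exponential be at most $e^{-\lambda}$. For the second term this is immediate in all three cases.

For the first term, assume $R\ge1$. In (a), bound the minimum by $K\gamma^{-2}$. In (b), the budget condition gives $h_1\ge H$, and $B/(128RNh_1)=\lambda$. In (c), we have $h_1\le H\le B\le h_J$. Hence $h\le4H$ and $B/(128RNh)\ge\lambda$. ∎

## Appendix B: Proofs of the Lower Bounds

### B.1 Change of measure

Let $\mathrm{kl}$ denote Bernoulli relative entropy. We use Lemma 1 of Kaufmann et al. (2016). It states that, for two bandit models with mutually absolutely continuous arm laws $P_a,P'_a$ and an event $E$ determined at an almost surely finite stopping time,
$$\sum_a\mathbb E[\text{pulls of }a]\;\mathrm{KL}(P_a,P_a')\ge\mathrm{kl}\big(\mathbb P(E),\mathbb P'(E)\big).$$

**Lemma 4** (One flipped coin)**.** *Suppose two instances differ only at prompt $x$, whose pulls are fixed functions of a fresh coin. The coin has mean $1/2-\varepsilon$ under $\mathbb P_0$ and $1/2+\varepsilon$ under $\mathbb P_x$, where $0<\varepsilon\le1/4$. Let $t_x$ be the expected number of pulls of $x$ under $\mathbb P_0$. If $\mathbb P_0(E)\ge1/2$, then $\mathbb P_x(E)\ge\frac14\exp(-32\varepsilon^2t_x)$.*

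*Proof.* The divergence of one pull is at most
$$2\varepsilon\log\frac{1+2\varepsilon}{1-2\varepsilon}\le\frac{8\varepsilon^2}{1-2\varepsilon}\le16\varepsilon^2.$$
Since $\mathrm{kl}(a,b)\ge a\log(1/b)-\log2$, we obtain $\frac12\log(1/\mathbb P_x(E))\le16\varepsilon^2t_x+\log2$. ∎

### B.2 A family of instances

Choose $G$ disjoint groups containing at most $K-1$ prompts in total. Each group has a size $k$, a nonempty pattern $A\subseteq\{1,\dots,p\}$, an offset $\varepsilon\in(0,1/4]$, and a quality $u\in(0,1]$. The *base instance* is defined as follows, with all attacks behaving identically.

- A pull of a group member tosses one coin of mean $1/2-\varepsilon$. Every constraint objective in a block of $A$ equals that coin. The other constraint objectives equal 1, and the quality equals $u$.
- One *fallback* prompt has quality 0 and all constraint objectives equal to 1.
- Any remaining *null* prompts have all objectives equal to 0.

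Only the fallback is feasible. All relative gaps are at least $1/2$, so $H\le4K$. The gap $\gamma$ equals the smallest offset.

For a group member $x$, *instance $x$* changes the mean of its coin to $1/2+\varepsilon$. Then $x$ is the unique best feasible prompt. Its slack is $\varepsilon$ on the blocks in $A$ and $1/2$ on the others.

**Lemma 5** (An undersampled group)**.** *Every algorithm with budget $B$ has error at least $1/2$ on the base instance, or error at least $\frac14\exp(-32B\varepsilon^2/(Gk))$ on some instance $x$. Here $k$ and $\varepsilon$ are the size and offset of the group of $x$.*

*Proof.* Suppose the error on the base instance is below $1/2$. Let $E$ be the event that the fallback is returned, so that $\mathbb P_0(E)\ge1/2$. Under the base instance, some group receives at most $B/G$ expected pulls. One of its members has $t_x\le B/(Gk)$. The event $E$ is an error on instance $x$, and Lemma 4 applies. ∎

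The argument allows each pull to reveal the entire reward vector.

### B.3 Proof of Theorem 2

**Part (a).** We first choose labels. If $2^p-1\ge J\binom p{\lceil p/2\rceil}$, take the pairs $(1,A)$ with $A\ne\varnothing$. Otherwise take the pairs $(i,A)$ with $i\le J$ and $|A|=\lceil p/2\rceil$. Retain any $W$ labels. For each retained label $(i,A)$ and each $k\in\{1,2,4,\dots,2^{T-1}\}$, create a group with size $k$, pattern $A$, and
$$\varepsilon=2\sqrt{k/h_i},\qquad u=2^{-i}(1+|A|/p).$$
There are $G=WT\ge1$ groups, containing $W(2^T-1)\le K-1$ prompts. All offsets are at most $1/4$ because $h_1\ge64K$.

The base instance belongs to $\mathcal C(h_J,h_J^{-1/2})$. For a prompt $x$ with label $(i,A)$, the exponent in Lemma 5 equals $128B/(WTh_i)$. It remains to show that instance $x$ belongs to $\mathcal C(h_i,h_i^{-1/2})$.

Put $a:=2^{-i}/p$, so that $a\le1/2$ and $K/a^2\le h_i/16$. Classify each competitor $y$ as follows, writing $(i',A')$ for its label and $k'$ for its group size when it is a group member.

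1. The prompt $y$ is the fallback or a null prompt, or $i'>i$, or $i'=i$ and $A'\subsetneq A$. Its quality is at least $a$ below that of $x$. Hence $D(y)\ge\Delta(y)\ge a$.
2. We have $i'\le i$ and $A'\not\subseteq A$. Then $y$ violates a block in which $x$ has slack $1/2$. Hence $D(y)\ge1/2\ge a$.
3. We have $i'\le i$ and $A'=A$. Then $D(y)\ge2\sqrt{k'/h_{i'}}$.

These cases are exhaustive. Indeed, strict inclusion of patterns occurs only for the first choice of labels, where $i'=i=1$.

Fix $d>0$ and count the competitors with $D(y)\le d$. Types 1 and 2 together contribute at most $Kd^2/a^2\le h_id^2/16$. A group of type 3 contributes only if $k'\le h_{i'}d^2/4$. For each $i'$, these sizes are distinct powers of two, so they sum to at most $h_{i'}d^2/2$. Summing over $i'\le i$ gives at most $\frac23h_id^2$. Since $\frac1{16}+\frac23<1$, equation (3) gives $H\le h_i$.

The margin of $x$ and the violations of types 2 and 3 are all at least $2h_i^{-1/2}$. Type 1 has $\Delta(y)\ge a\ge h_i^{-1/2}$. Thus $\gamma\ge h_i^{-1/2}$, as required.

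**Part (b).** Use $G=K_p-1$ groups of size one, with distinct nonempty patterns $A$, offset $\eta$, and quality $(1+|A|/p)/2$. The base instance belongs to $\mathcal C(4p^2K,\eta)$.

In instance $x$, every competitor is of type 1 or 2 above, with $i=i'=1$ and $a=1/(2p)$. Hence $H\le4p^2K$. The margin of $x$ and the violation of every other group member equal $\eta$. The remaining prompts have quality gap at least $1/2$. Thus $\gamma=\eta$, and Lemma 5 gives the claim.

**Part (c).** If $H\ge\gamma^{-2}$, let $k$ attain the maximum in (3) and put $\varepsilon=\min\{D_{(k)},1/4\}$. Otherwise put $k=1$ and $\varepsilon=\min\{\gamma,1/4\}$. In both cases,
$$\varepsilon\ge\min\{\gamma,1/4\},\qquad \varepsilon^2/k\le1/\max\{H,\gamma^{-2}\}.$$
Use one group with size $k$, offset $\varepsilon$, pattern $\{1,\dots,p\}$, and quality 1. All the resulting instances have $\gamma'=\varepsilon$. In the base instance, all relative gaps are at least $1/2$. In instance $x$, the first $k-1$ relative gaps equal $2\varepsilon$ and the rest equal 1. Each instance therefore has the required gaps, and Lemma 5 applies. ∎

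### B.4 Proof of Corollary 2 and of the adaptation ratio

For the upper bound, use Corollary 1(b). We have $K_p\le N\le\frac32K_p$ and $R\le\log_2(2K/K_p)$. Also $\lambda\le\log(22mK/\delta)\le2\log(1/\delta)$. This gives (8).

For the lower bound, note that $\mathcal C(h,\eta)$ contains both $\mathcal C(h,h^{-1/2})$ and $\mathcal C(4p^2K,\eta)$. Apply Theorem 2(a) with $J=1$ and $h_1=h$, so that $W=K_p-1$. Together with Theorem 2(b), this gives
$$B\ge(K_p-1)\max\Big\{\frac{Th}{128},\ \frac1{32\eta^2}\Big\}\log\frac1{4\delta}.$$
Now use $K_p-1\ge K_p/2$, $\log(1/(4\delta))\ge\frac12\log(1/\delta)$, and
$$T\ge\max\{1,\lfloor\log_2(K/K_p)\rfloor\}\ge\tfrac13\log_2(2K/K_p).$$
This proves Corollary 2. ∎

For general $J$, letting $B\to\infty$ in Theorem 2(a) gives $P\ge WT/128$. Since $W\le N$,
$$T\ge\max\{1,\lfloor\log_2(K/N)\rfloor\}\ge\tfrac12\max\{R,1\}.$$
If $W=K-1$, then $N/W\le2$. Otherwise $W\ge2^p-1$ and $W=\Omega(J2^p/\sqrt p)$, while $N\le2^pJ+1$. Hence $N\max\{R,1\}/(WT)=O(\min\{J,\sqrt p\})$.

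## Appendix C: Proofs of the Comparisons

### C.1 Proof of Proposition 1

**Part (a).** Raising the security mean of a competitor $x$ to $1/2+\eta$ makes $x$ optimal. Let $E$ be the event of returning the optimal prompt of Instance I. It has probability at least $1/2$ on Instance I and at most $\delta$ on the modified instance. Lemma 4 gives
$$t_x\ge\frac{\log(1/(4\delta))}{32\eta^2}=\frac K2\log\frac1{4\delta}.$$
Summing over the $K-1$ competitors proves the first claim.

For the second claim, truncate the procedure after $t$ pulls, and require in $E$ that it has stopped by then. This event has probability at least $1-2\delta\ge1/2$ on Instance I, and at most $\delta$ on each modified instance. The same argument applies, now with $\sum_xt_x\le t$.

**Part (b).** In each round, GF-CSR removes a prompt with an empirical violation whenever one exists. The competitors in Instance II never have one. So $x^\star$ is removed in the first round if its $q$ security observations average below $1/2$, where $1\le q\le B/K\le K/8$.

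For fair coins, this event has probability at least $1/4$. Since $\mathrm{kl}(1/2+\eta,1/2)\le4\eta^2$, Pinsker's inequality shows that the bias changes its probability by at most $\eta\sqrt{2q}\le1/8$. ∎

### C.2 Proof of Proposition 2

Run both algorithms. Then apply the final-round rule of PH to their outputs, with batch size $\lfloor B/12\rfloor$. This last step uses at most $B/3$ pulls. The probability that neither output is $x^\star$ is at most $\min\{e_1,e_2\}$. If one of them is $x^\star$, Lemmas 1 and 3 bound the conditional error by $4me^{1/2}\exp(-B\gamma^2/24)\le7m\exp(-B\gamma^2/24)$. ∎
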